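\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Antipodal Sphere Mixtures for Log-concave Distributions and Polynomial Moment Inequalities That Are Sums of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Averaging the bivariate normal density over a uniform correlation gives a Khintchine mixture with square contours. We show that this identity is an instance of a property of all log-concave distributions: two independent draws are antipodal points of a random affine image of the two-sphere, on which every fixed pair of antipodal points is again a pair of independent draws. On the real line this property characterizes log-concavity. We use it to prove that the dimension-free moment inequalities for polynomials of a log-concave vector hold as sums of squares in the coefficients of the polynomial. The result covers every degree and every even moment, with the optimal growth in the order of the moment. For general log-concave distributions it was previously known in degree one. We also obtain sum-of-squares inequalities in the reverse direction. As a consequence, if polynomial regression predicts the labels of a mixture of log-concave distributions well, then one semidefinite program approximately recovers the clusters without labels, even from a sample with a small fraction of adversarial errors.

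\section{Introduction}
A standard fact about the normal distribution is that one draw can be rotated into an independent one along an ellipse, with a normal vector at every point of the way. This rotation is the basis of the Maurey--Pisier proof of Gaussian concentration (\citet{pisier1986}). A seemingly unrelated fact was found by \citet{zhang2015}. If $f(x_1,x_2|\rho)$ denotes the standard bivariate normal density with correlation $\rho$, then
\begin{equation}\label{eq.zbgz}
\int_{-1}^1 {1\over 2} f(x_1,x_2|\rho)\,d\rho={1\over 2}\big(1-\Phi(\max\{|x_1|,|x_2|\})\big).
\end{equation}
The right side is the density of the Khintchine mixture $(YU_1,YU_2)$ of \citet{bryson1982}, where $Y\sim\chi_3$ and $U_1,U_2\sim \mathrm{Uniform}[-1,1]$ are independent. Zhang et al.\ asked whether the agreement of the two constructions persists in higher dimensions and for other distributions.

Here we show that the mechanism behind \eqref{eq.zbgz} supplies a rotation for every log-concave distribution, that is, for every distribution that has a density $e^{-V}$ on an affine subspace of $\reals^p$ with $V$ convex. Our main application concerns polynomials. If $X$ is log-concave and $f$ has degree at most $d$, then
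\begin{equation}\label{eq.classical}
\E f(X)^{2k}\le (Ck)^{2dk}\big(\E f(X)^2\big)^k
\end{equation}
for an absolute constant $C$; see \citet{bourgain1991}, \citet{carbery2001} and \citet{nazarov2003}. Both sides of \eqref{eq.classical} are forms in the coefficients of $f$. Many efficient procedures for robust estimation and clustering need more than such an inequality. They need the difference of the two sides to be a \emph{sum of squares}, so that the inequality remains valid in a semidefinite relaxation (\citet{hopkins2018}, \citet{kothari2018}).

Certificates of this kind were given for polynomials of independent signs by \citet{barak2012}. For $d=1$ they were obtained under a Poincar\'e inequality by \citet{kothari2018}, for subgaussian distributions by \citet{diakonikolas2025}, and recently for all log-concave distributions by \citet{storozhenko2026}. The last result is the closest to ours. A certificate for $d=2$ appears as a separate hypothesis in the clustering theorem of \citet{bakshi2024}.

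Higher degrees do not reduce to $d=1$, because the vector of monomials of $X$ is not log-concave. A Poincar\'e inequality does not give them either, because it bounds moments by the gradient of $f$, which can be much larger than $f$. For example, if $X$ is uniform on a centered ball and has identity covariance, then $f(x)=|x|^2-p$ has $\E f^2<4$ while $\E|\nabla f|^2=4p$.

We prove that \eqref{eq.classical} is a sum-of-squares inequality for every log-concave distribution, every $d$ and every $k$, with $C$ depending only on $d$. We also prove two reverse inequalities in the same form, and one of them leads to a clustering method. The proofs use neither stochastic localization nor any isoperimetric estimate.

\section{The Antipodal Sphere Mixture}
Everything in the paper rests on the following representation.

\begin{thm}\label{thm:sphere}
Let $\mu$ be a log-concave distribution on $\reals^p$. There are a random vector $M\in\reals^p$ and a random $p\times3$ matrix $A$ such that $(M,AO)$ has the same distribution for all $3\times3$ orthogonal matrices $O$, and for every unit vector $\omega\in\reals^3$,
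\begin{equation}
M+A\omega\quad\text{and}\quad M-A\omega\quad\text{are independent, each with distribution }\mu.
\end{equation}
\end{thm}
Appendix A contains the proof. No symmetry of $\mu$ is assumed.

To relate the theorem to \eqref{eq.zbgz}, let $X$ and $X'$ be independent draws from $\mu$, let $W=(X-X')/2$, and let $\xi\sim N(0,I_3)$ and $Y\sim\chi_3$ be independent of everything else. Since $|\xi|\sim\chi_3$,
\begin{equation}
\big((X+X')/2,\;YW\big)\ \stackrel{d}{=}\ (M,A\xi).
\end{equation}
So, given the midpoint, the Khintchine mixture $YW$ is a mixture of the normal distributions $N(0,AA^T)$. Suppose that $\mu$ has independent standard exponential coordinates. Then the $i$th row of $A$ may be taken to be $M_i\theta_i^T$, with the $\theta_i$ independent and uniform on the unit sphere, because a coordinate of $\theta_i$ is uniform on $[-1,1]$ by the theorem of Archimedes. After division by the $M_i$, we find that $(YU_1,\ldots,YU_p)$ is a normal mixture with correlations $\theta_i^T\theta_j$. For $p=2$ this correlation is uniform, and we recover \eqref{eq.zbgz}.

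The first step of our proof is a version of the dimensional reduction formula of \citet{brydges2003} for branched polymers. That formula was related to the theorem of Archimedes by \citet{kenyon2009} and extended to hyperplane arrangements by \citet{helmuth2016}. A related determinant identity was used by \citet{lin2026} to represent a power of the radial function of a symmetric convex body by a measure on three-dimensional subspaces. What we need from Theorem~\ref{thm:sphere} is the independence of antipodal points, and this is closely tied to log-concavity.

\begin{prop}\label{prop:converse}
If a distribution has the representation in Theorem~\ref{thm:sphere}, then all its one-dimensional projections are log-concave. In particular, for $p=1$ the representation is equivalent to log-concavity. The theorem becomes false if $3$ is replaced by $4$.
\end{prop}
This is proved in Appendix B.

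Along the equator of the sphere we obtain a stationary process
\begin{equation}\label{eq.process}
X(\theta)=M+A(\cos\theta,\sin\theta,0)^T
\end{equation}
with marginal distribution $\mu$, in which $X(\theta)$ and $X(\theta+\pi)$ are independent. It may be compared with the localization lemma of \citet{lovasz1993}, which is the usual route to \eqref{eq.classical}. Localization reduces an inequality to line segments that are chosen after $f$ is given. The ellipse \eqref{eq.process} does not depend on $f$. Restriction to it is therefore a \emph{linear} map of the coefficients of $f$, and linear substitutions preserve sums of squares.

\section{Connection to Sums of Squares and Polynomials of Log-concave Vectors}
Let $\cP_d$ be the space of real polynomials on $\reals^p$ of degree at most $d$. For two polynomials $P$ and $Q$ in the coefficients of $f,h\in\cP_d$, write $P\preceq Q$ if $Q-P$ is a sum of squares of polynomials in those coefficients. We abbreviate $f(X)$ to $f$. The following is the main result.

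\begin{thm}\label{thm:sos}
For every $d\ge1$ there is a constant $C_d$ such that the following hold for every $p$ and every log-concave $X\in\reals^p$, as relations in the coefficients of $f,h\in\cP_d$:
\begin{gather}
\E f^{2k}\preceq C_d\,k^{2d}\;\E f^{2k-2}\;\E f^2\qquad\text{for all } k\ge2,\label{eq.upper}\\
C_d^{-1}\,\E f^2\,\E h^2\preceq \E f^2h^2\preceq C_d\,\E f^2\,\E h^2,\label{eq.product}\\
(\Var f)^2\preceq 36\,d^4\,\Var(f^2).\label{eq.lower}
\end{gather}
\end{thm}
The proof is given in Appendix C. Products of sums of squares are sums of squares, so iterating \eqref{eq.upper} gives
\begin{equation}\label{eq.hyper}
\E f^{2k}\preceq C_d^{\,k-1}(k!)^{2d}\,(\E f^2)^k .
\end{equation}
This is the announced form of \eqref{eq.classical}. The certificate has degree $2k$, the lowest possible, and involves no multiplier. The exponent $2d$ in \eqref{eq.upper} cannot be lowered even as a numerical inequality: for a standard exponential variable and $f(x)=x^d$,
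$$
{\E f^{2k}\over \E f^{2k-2}\,\E f^2}=\binom{2dk}{2d}\ge k^{2d}.
$$

The lower bounds express anti-concentration. The first half of \eqref{eq.product} says that a polynomial weight $h^2$ cannot concentrate where $f$ is nearly zero. Inequality \eqref{eq.lower} says that $f(X)$ cannot be close to a random sign unless that sign is nearly constant.

The theorem also applies, with $rd$ in place of $d$, when $X$ is the image of a log-concave vector of any dimension under a polynomial map of degree $r$. Indeed, composition with that map is linear in $f$. For instance, the hypercubically contoured vector $(YU_1,\ldots,YU_p)$ is covered with $r=2$.

\section{Connection to Mixtures That Are Separated by Polynomials}
Let $Z\in\{1,\ldots,m\}$ be an unobserved label with $P(Z=j)=w_j>0$. Suppose that, given $Z=j$, the observation $X\in\reals^p$ is the image of a log-concave vector under a polynomial map of degree at most $r$. The case $r=1$ is a mixture of arbitrary log-concave distributions. Let $e_Z\in\reals^m$ be the indicator vector of the label, and let $G\in\cP_d^m$ be the population least squares regression of $e_Z$ on $X$. Our only separation assumption is that this supervised fit is good:
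\begin{equation}\label{eq.sep}
\big(\E|G(X)-e_Z|^4\big)^{1/2}\le\varepsilon\le1.
\end{equation}
By \eqref{eq.hyper} and Minkowski's inequality, the left side is at most a constant, depending on $rd$, times the largest within-class mean squared error.

The procedure below sees neither $Z$ nor $G$. Put $\Gamma(q)=\E q(X)^2$. The input is $\varepsilon$ and a quadratic form $\hat\Gamma$ on $\cP_{2d}$ such that, for some $\delta\le1/2$,
\begin{equation}\label{eq.input}
(1-\delta)\Gamma(q)\le\hat\Gamma(q)\le(1+\delta)\Gamma(q),\qquad q\in\cP_{2d}.
\end{equation}
Let $\psi$ be a vector of polynomials forming a $\hat\Gamma$-orthonormal basis of $\cP_d$ modulo the null space of $\hat\Gamma$, and write $f=c^T\psi$. Over linear functionals $L$ on the polynomials of degree at most four in $c$, solve
\begin{equation}\label{eq.sdp}
\begin{split}
\text{minimize}\quad&\|L(cc^T)\|_F\\
\text{subject to}\quad&L(1)=1,\qquad L(P^2)\ge0\ \text{ whenever }\deg P\le2,\qquad L\big(\hat\Gamma(f^2-1)\big)\le21\varepsilon.
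\end{split}
\end{equation}
Here $\|\cdot\|_F$ is the Frobenius norm. This is a semidefinite program of size $(p+1)^{O(d)}$, whatever the number of components. For a minimizer $L$, put $\hat K(x,x')=\psi(x)^TL(cc^T)\psi(x')$.

\begin{thm}\label{thm:cluster}
Under \eqref{eq.sep} and \eqref{eq.input}, the program \eqref{eq.sdp} has a solution. If $(X,Z)$ and $(X',Z')$ are independent draws from the model, then
\begin{equation}\label{eq.risk}
\E\big(\hat K(X,X')-1\{Z=Z'\}\big)^2\le\big(16\,\delta+91\,r^2d^2\sqrt\varepsilon\big)\max_j w_j .
\end{equation}
\end{thm}
The proof is in Appendix D. The rule that puts two observations together when $\hat K>1/2$ errs with probability at most four times the bound. For equal weights, $\max_jw_j=P(Z=Z')$, so the relative error depends on neither $m$ nor $p$.

As an example, take an equal mixture of $N(0,I_p)$ and the uniform distribution on $[-\sqrt3,\sqrt3]^p$, and apply an unknown invertible affine map. The components have the same moments up to order three. In the original coordinates, $p^{-1}\sum_i x_i^4$ has means $3$ and $9/5$ in the two classes and variance $O(1/p)$ in each. Hence \eqref{eq.sep} holds with $d=4$ and $\varepsilon=O(1/p)$. This mixture lies outside the results of \citet{hopkins2018} and \citet{bakshi2024}, which assume separated means or covariances.

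Clustering by a linear projection of small kurtosis goes back at least to \citet{pena2001}; see also \citet{wang2020}. Minimizing a norm to force a relaxation to cover all solutions is a device from \citet{karmalkar2019}. The new ingredient in Theorem~\ref{thm:cluster} is \eqref{eq.lower}, which prevents the relaxation from splitting a component. The upper bound \eqref{eq.hyper} supplies the input.

\begin{prop}\label{prop:input}
Fix $d$, $r$, $k\ge2$ and $\alpha>0$, and suppose that all $w_j\ge\alpha$. There is a constant $C$, depending only on these four parameters, with the following properties.
\begin{enumerate}
\item The empirical version of $\Gamma$ from $n\ge Cp^{4d}/\delta^2$ independent observations satisfies \eqref{eq.input} with probability at least $0.99$.
\item Suppose that $X$ has a density and that an adversary replaces a fraction $\eta\le1/C$ of the sample. With sample size and running time polynomial in $p$ and $1/\eta$, one can compute a form $\hat\Gamma$ that, with high probability, satisfies \eqref{eq.input} with $\delta\le C\eta^{1-1/k}$.
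\end{enumerate}
\end{prop}
Appendix E gives the proof. For $m=1$, the second part estimates $\E q(X)^2$ robustly and with small \emph{relative} error, simultaneously for all polynomials $q$ of a given degree, under any log-concave density.

\section{Discussion: Certificates for Small-Ball Probabilities in Higher Degrees?}
We have shown that the identity \eqref{eq.zbgz} extends to a rotation between independent draws from any log-concave distribution. This rotation turns sum-of-squares identities for trigonometric polynomials into dimension-free ones. The random sphere is needed only in the proofs, and none of the procedures in Section~4 has to construct it.

Two questions are left open. First, our proof of \eqref{eq.upper} gives a constant that is doubly exponential in $d$, whereas the constant in \eqref{eq.classical} is singly exponential. We do not know whether certificates of degree exactly $2k$ require such a loss. Second, \citet{carbery2001} also bound the small-ball probability $P(|f(X)|\le t)$. Our inequality \eqref{eq.product} handles polynomial weights, but we have not certified such a bound for arbitrary subsets of an independent sample. That is the form used in list decoding (\citet{karmalkar2019}, \citet{bakshi2024}). The obstacle for $d\ge2$ is that the distribution of $f(X)$ need not be determined by its moments.

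\appendix
\section{Proof of Theorem~2.1}
We may assume that $\mu$ has a density $\varphi$ on $\reals^p$, by passing to its affine hull; for a point mass take $A=0$. Call a pair $(M,A)$ \emph{invariant} if $(M,AO)\stackrel{d}{=}(M,A)$ for every orthogonal $O$. Let $\mathcal C$ be the class of distributions of $(M,Ae_1)$ as $(M,A)$ ranges over invariant pairs. The argument has four steps:
\begin{enumerate}
\item To compute the first-column marginal of an explicit invariant density.
\item To check that $\mathcal C$ is closed under weak limits and mixtures.
\item To treat a constant $M$ and an even log-concave density for $Ae_1$.
\item To condition on the midpoint of two independent draws.
\end{enumerate}

\noindent\textbf{Step 1}. Let $a_1,\ldots,a_N$ span $\reals^p$. Let $u(t)=\sum_s\gamma_se^{-st}$ be a finite sum over exponents $s>0$, with real coefficients, such that $u\ge0$ and $u'\le0$ on $[0,\infty)$. For $B\subset\{1,\ldots,N\}$ of size $p$, let $a_B$ be the matrix with columns $a_i$, $i\in B$. On $p\times3$ matrices define
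\begin{equation}
H(A)=\pi^{-p}\sum_{|B|=p}(\det a_B)^2\prod_{i\in B}\big(-u'(|A^Ta_i|^2)\big)\prod_{i\notin B}u(|A^Ta_i|^2).
\end{equation}
Then $H\ge0$ and $H(AO)=H(A)$. For $\mathbf s=(s_1,\ldots,s_N)$ put $P_{\mathbf s}=\sum_is_ia_ia_i^T$, which is positive definite. The Cauchy--Binet formula gives $\det P_{\mathbf s}=\sum_B(\det a_B)^2\prod_{i\in B}s_i$. Expanding every factor of $H$, and writing $x,y,z$ for the columns of $A$, we get
$$
H(A)=\sum_{\mathbf s}\Big(\prod_i\gamma_{s_i}\Big)\,\pi^{-p}\det P_{\mathbf s}\,\exp\{-x^TP_{\mathbf s}x-y^TP_{\mathbf s}y-z^TP_{\mathbf s}z\}.
$$
The integrals over $y$ and $z$ each contribute $\pi^{p/2}(\det P_{\mathbf s})^{-1/2}$. Therefore
\begin{equation}\label{eq.reduction}
\iint H(A)\,dy\,dz=\sum_{\mathbf s}\Big(\prod_i\gamma_{s_i}\Big)e^{-x^TP_{\mathbf s}x}=\prod_{i=1}^Nu\big((a_i^Tx)^2\big).
\end{equation}

\noindent\textbf{Step 2}. The class $\mathcal C$ is convex. Suppose that the pairs $(M_n,A_n)$ are invariant and that $(M_n,A_ne_1)$ converges in distribution. The three columns of $A_n$ have the same distribution, so $(M_n,A_n)$ is tight, and every subsequential limit is invariant. Thus $\mathcal C$ is weakly closed. A mixture $\int\lambda_t\,\nu(dt)$ of members of $\mathcal C$ is almost surely the weak limit of $n^{-1}\sum_{i\le n}\lambda_{T_i}$, where the $T_i$ are independent with distribution $\nu$. This follows from the strong law applied to a countable convergence-determining family of functions. So the mixture also lies in $\mathcal C$.

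\medskip
\noindent\textbf{Step 3}. Fix $b\in\reals^p$, and take
$$
u_n(t)=P\big(\mathrm{Binomial}(n,e^{-t})\ge n/e\big).
$$
This is a polynomial in $e^{-t}$ with no constant term, and it is nonnegative and nonincreasing. It tends to $1$ for $t<1$ and to $0$ for $t>1$, and Markov's inequality gives $u_n(t)\le e^{1-t}$. By dominated convergence, the right side of \eqref{eq.reduction} with $u=u_n$ tends in $L^1$ to the indicator of the polytope $K=\{x:\max_i|a_i^Tx|\le1\}$. After normalization, Steps 1 and 2 show that $\delta_b\otimes\mathrm{Uniform}(K)\in\mathcal C$.

Every origin-symmetric convex body is a decreasing intersection of such polytopes, so the same holds for all such bodies. An even log-concave density $\chi$ equals $\int_0^\infty1\{\chi>t\}\,dt$, and each level set of positive volume agrees with an origin-symmetric convex body up to a null set. By Step 2, $\delta_b\otimes\chi\in\mathcal C$.

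\medskip
\noindent\textbf{Step 4}. If $X$ and $X'$ are independent with density $\varphi$, then $\big((X+X')/2,(X-X')/2\big)$ has density
$$
(b,w)\mapsto2^p\varphi(b+w)\varphi(b-w).
$$
For each $b$ this is even and log-concave in $w$. By Steps 3 and 2, the joint distribution belongs to $\mathcal C$. Hence some invariant pair satisfies $(M+Ae_1,M-Ae_1)\stackrel{d}{=}(X,X')$. By invariance, $e_1$ may be replaced by any unit vector.

\section{Proof of Proposition~2.1}
The representation is preserved by linear maps, so let $p=1$. It is also preserved by convolution, since we may add independent pairs $(M,A)$. After convolving with $N(0,\sigma^2)$ we may therefore assume that $\mu$ has a positive continuous density $\varphi$. The general case follows as $\sigma\to0$, because weak limits of log-concave distributions are log-concave.

By invariance and the theorem of Archimedes, $(M,Ae_1)\stackrel{d}{=}(M,|A|U)$, where $U$ is uniform on $[-1,1]$ and independent of $(M,|A|)$. So for almost every $b$, the conditional density of $Ae_1$ given $M=b$ is nonincreasing on $[0,\infty)$. This density is proportional to $\varphi(b+w)\varphi(b-w)$. By continuity, $\varphi(b)^2\ge\varphi(b+w)\varphi(b-w)$ for all $b$ and $w$, and $\varphi$ is log-concave.

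If $A$ had four columns, the conditional distribution would be a scale mixture of semicircle laws. The density of such a mixture is continuous away from zero, by dominated convergence. For the exponential distribution, however, the conditional distribution is uniform on $[-b,b]$.

\section{Proof of Theorem~3.1}
The sums of squares of forms in a fixed finite-dimensional space make up a closed convex cone (see \citet{blekherman2013}). It follows that $\preceq$ is preserved by expectations. It also follows that a form lies in the cone as soon as every linear functional that is nonnegative on the squares is nonnegative on that form. We proceed as follows:
\begin{enumerate}
\item To reduce the theorem to three inequalities on the circle.
\item To restate them in terms of shift-invariant functionals.
\item To prove the inequality behind \eqref{eq.upper}.
\item To prove the inequality behind \eqref{eq.product}.
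\item To prove the inequality behind \eqref{eq.lower}.
\end{enumerate}

\noindent\textbf{Step 1}. Let $g$ and $\ell$ be real trigonometric polynomials of degree at most $d$. Write $\av{\cdot}$ for the average over $\theta\in[0,2\pi]$, and put $g_\pi(\theta)=g(\theta+\pi)$ and $\dot g=dg/d\theta$. We shall prove that, in the coefficients of $g$ and $\ell$,
\begin{align}
\av{g^{2k}}&\preceq C_d\,k^{2d}\,\av{g^{2k-2}g_\pi^2},\label{eq.c1}\\
\av{g^2\ell_\pi^2}&\preceq C_d\,\av{g^2\ell^2},\label{eq.c2}\\
\av{\dot g^4}&\preceq9d^4\big(\av{g^4}-\av{g^2}^2\big).\label{eq.c3}
\end{align}
Grant these, and substitute $g(\theta)=f(X(\theta))$ and $\ell(\theta)=h(X(\theta))$, with $X(\theta)$ from \eqref{eq.process}. The substitution is linear in $f$ and $h$. Its coefficients have moments of all orders, because $M$ and the columns of $A$ do. By Theorem~\ref{thm:sphere},
$$
\E\av{g^{2k}}=\E f^{2k},\quad\E\av{g^{2k-2}g_\pi^2}=\E f^{2k-2}\,\E f^2,\quad\E\av{g^2\ell^2}=\E f^2h^2,\quad\E\av{g^2\ell_\pi^2}=\E f^2\,\E h^2.
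$$
Taking expectations in \eqref{eq.c1} gives \eqref{eq.upper}. Taking expectations in \eqref{eq.c2}, and in \eqref{eq.c2} with $\ell$ replaced by $\ell_\pi$, gives \eqref{eq.product}.

For \eqref{eq.lower}, Parseval's identity yields
$$
\Var f=\tfrac12\,\E\av{(g-g_\pi)^2}\le2\,\E\av{\dot g^2}.
$$
Nonnegative quadratic forms are sums of squares, so this holds with $\preceq$. Also, $0\preceq P\preceq Q$ implies $P^2\preceq Q^2$, and $(\E P)^2\preceq\E P^2$ for a random form $P$, since the difference is $\E(P-\E P)^2$. Together with \eqref{eq.c3}, these facts give
$$
(\Var f)^2\preceq4\,\E\av{\dot g^4}\preceq36d^4\big(\E f^4-\E[\av{g^2}^2]\big)\preceq36d^4\big(\E f^4-(\E f^2)^2\big).
$$

\noindent\textbf{Step 2}. It suffices to test \eqref{eq.c1}--\eqref{eq.c3} against linear functionals $\Lambda$ that are nonnegative on squares. The shifts $\theta\mapsto\theta+t$, applied to $g$ and $\ell$ together, act on forms and fix both sides of each inequality. By averaging over $t$, we may assume that $\Lambda$ is shift-invariant.

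For a form $P$, let $P'$ be $1/d$ times the derivative at $t=0$ of its shift. This operation obeys the product rule, and invariance gives
\begin{equation}\label{eq.parts}
\Lambda(P')=0.
\end{equation}
On forms of half the degree of $\Lambda$, put $\|P\|=\Lambda(P^2)^{1/2}$. This is a shift-invariant seminorm, and $|\Lambda(PQ)|\le\|P\|\|Q\|$. In Steps 3 and 5 we assume that it is a norm. This is no loss, since before averaging we may add to $\Lambda$ a small multiple of the expectation under independent normal coefficients.

We use the linear forms
$$
x=g(0),\qquad y_0=g(\pi),\qquad y_{j+1}=y_j',\qquad z=\ell(0).
$$
A nonzero trigonometric polynomial of degree at most $d$ cannot vanish to order $2d+1$ at a point. So its derivatives of orders $0,\ldots,2d$ at any one point span all linear forms in its coefficients.

\medskip
\noindent\textbf{Step 3}. Let $\Lambda$ act on forms of degree $2k$, and normalize it so that $\|x^k\|=1$. By invariance, \eqref{eq.c1} amounts to
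\begin{equation}\label{eq.goal}
\|x^{k-1}y_0\|\ge C_d^{-1/2}k^{-d}.
\end{equation}

We first record a H\"older inequality. Let $u,v$ be nonzero linear forms and let $R$ be a nonzero form of degree $k-n$. By the Cauchy--Schwarz inequality, the sequence $\|Ru^iv^{n-i}\|$, $0\le i\le n$, is log-convex. Hence
\begin{equation}\label{eq.holder}
\|Ru^iv^{n-i}\|\le\|Ru^n\|^{i/n}\,\|Rv^n\|^{1-i/n}.
\end{equation}
With $R=1$ and the binomial theorem, this shows that $N(u)=\|u^k\|^{1/k}$ is a shift-invariant norm on linear forms. The interpolation formula of M.~Riesz (\citet{zygmund2002}, Chapter X) states that $\dot g(\theta)=\sum_i\lambda_ig(\theta+t_i)$, with fixed $t_i$ and $\lambda_i$ such that $\sum_i|\lambda_i|=d$. Therefore $N(u')\le N(u)$. In particular $N(x'')\le1$ and $N(y_j)\le1$ for all $j$.

Put
$$
a_j=\|x^{k-1}y_j\|,\qquad b_j=\|x^{k-2}x'y_j\|,\qquad\tau={1\over2k-2}.
$$
By \eqref{eq.holder}, $0<a_j\le1$ and $\|(x'')^{k-1}y_j\|\le1$. Another use of \eqref{eq.holder}, with $R=y_j$ and $n=k-1$, gives
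\begin{equation}\label{eq.second}
\|x^{k-2}x''y_j\|\le a_j^{1-2\tau}.
\end{equation}
Now apply \eqref{eq.parts} to the two identities
\begin{align*}
(x^{2k-2}y_jy_{j+1})'&=x^{2k-2}y_{j+1}^2+x^{2k-2}y_jy_{j+2}+(2k-2)x^{2k-3}x'y_jy_{j+1},\\
(x^{2k-3}x'y_j^2)'&=(2k-3)x^{2k-4}(x')^2y_j^2+x^{2k-3}x''y_j^2+2x^{2k-3}x'y_jy_{j+1}.
\end{align*}
With the Cauchy--Schwarz inequality and \eqref{eq.second}, we obtain
\begin{align}
a_{j+1}^2&\le a_ja_{j+2}+(2k-2)\,a_jb_{j+1},\label{eq.rec1}\\
(2k-3)\,b_j^2&\le a_j^{2-2\tau}+2b_ja_{j+1}.\label{eq.rec2}
\end{align}
Solving the quadratic inequality \eqref{eq.rec2} gives $b_j\le2a_{j+1}/(2k-3)+a_j^{1-\tau}/\sqrt{2k-3}$. Since $k\ge2$, this implies
$$
(2k-2)\,b_j\le4a_{j+1}+\sqrt{2k}\,a_j^{1-\tau}.
$$
Insert this bound, with $j+1$ in place of $j$, into \eqref{eq.rec1}, and divide by $a_ja_{j+1}$. The ratios $\rho_j=a_{j+1}/a_j$ then satisfy
\begin{equation}\label{eq.ratio}
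\rho_j\le5\rho_{j+1}+\sqrt{2k}\;a_{j+1}^{-\tau}.
\end{equation}

By Step 2, $x=\sum_{j=0}^{2d}\beta_jy_j$ with coefficients that depend only on $d$. Put $B_0=\sum_j|\beta_j|$. Since $1=\|x^k\|\le\sum_j|\beta_j|a_j$, we have $B_0\ge1$, and $a_J\ge1/B_0$ for some $J\le2d$. Define $B_{i+1}=(5+2^{d+1})B_i^2$. We claim that
\begin{equation}\label{eq.induct}
a_{J-i}\ge B_i^{-1}k^{-i/2}\quad\text{and}\quad\rho_{J-i}\le B_i\sqrt k,\qquad0\le i\le J.
\end{equation}
For $i=0$ this follows from $a_{J+1}\le1$. Suppose that it holds for some $i<J$. Because $k^\tau\le\sqrt2$ and $i\le2d$, we have $a_{J-i}^{-\tau}\le2^dB_i$. Then \eqref{eq.ratio} gives $\rho_{J-i-1}\le(5+2^{d+1})B_i\sqrt k$, and
$$
a_{J-i-1}={a_{J-i}\over\rho_{J-i-1}}\ge B_{i+1}^{-1}k^{-(i+1)/2}.
$$
This proves \eqref{eq.induct}. At $i=J$ it yields $a_0\ge B_{2d}^{-1}k^{-d}$, which is \eqref{eq.goal} for any $C_d\ge B_{2d}^2$.

\medskip
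\noindent\textbf{Step 4}. Consider the closed cone of shift-invariant functionals on forms that are quadratic in $g$ and quadratic in $\ell$, and that are nonnegative on squares of bilinear forms. We claim that $\Lambda(x^2z^2)>0$ for every nonzero member of this cone.

Let $u$ be linear in $g$ and $v$ linear in $\ell$, and suppose that $\|uv\|=0$. The null space of the seminorm is a shift-invariant subspace, so it contains $(uv)'=u'v+uv'$. Hence
$$
0=\|u'v+uv'\|^2=\|u'v\|^2+\|uv'\|^2+2\Lambda(uv\cdot u'v').
$$
The last term vanishes by the Cauchy--Schwarz inequality, so $\|u'v\|=\|uv'\|=0$. If $\|xz\|=0$, repetition shows that the product of any derivative of $x$ with any derivative of $z$ is null. These products span the bilinear forms, and so $\Lambda=0$. This proves the claim.

The ratio $\Lambda\big(g(0)^2\ell(\pi)^2\big)/\Lambda(x^2z^2)$ is therefore continuous on the intersection of the cone with a unit sphere. By compactness it is bounded by a constant that depends only on $d$. After enlarging $C_d$, this is \eqref{eq.c2}.

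\medskip
\noindent\textbf{Step 5}. Let $\Lambda$ act on quartic forms in $g$. The shifts act isometrically on quadratic forms, with frequencies of absolute value at most $2d$. Thus $\|Q'\|\le2\|Q\|$ for every quadratic form $Q$. Put $P=x^2-\av{g^2}$. Taking $Q=P$ and $Q=(x')^2$ gives
$$
\|xx'\|\le\|P\|,\qquad\|x'x''\|\le\|(x')^2\|.
$$
Applying \eqref{eq.parts} to $x(x')^3$, we find
$$
\|(x')^2\|^2=-3\Lambda(xx'\cdot x'x'')\le3\,\|P\|\,\|(x')^2\|.
$$
So $\Lambda((x')^4)\le9\Lambda(P^2)$. By invariance, $\Lambda(\av{\dot g^4})=d^4\Lambda((x')^4)$ and $\Lambda(P^2)=\Lambda(\av{g^4}-\av{g^2}^2)$. This proves \eqref{eq.c3} and completes the proof.

\section{Proof of Theorem~4.1}
Write $s=\sum_jw_j^2=P(Z=Z')$ and $w_*=\max_jw_j$, so that $s\le w_*$. Let $\E_j$ and $\Var_j$ refer to the $j$th component. For a feasible $L$, put $K_L(x,x')=L(f(x)f(x'))=\psi(x)^TL(cc^T)\psi(x')$. By \eqref{eq.input}, the eigenvalues of $\Sigma=\E\psi(X)\psi(X)^T$ lie between $(1+\delta)^{-1}$ and $(1-\delta)^{-1}$. Since $\E K_L(X,X')^2=\|\Sigma^{1/2}L(cc^T)\Sigma^{1/2}\|_F^2$,
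\begin{equation}\label{eq.frob}
(1+\delta)^{-2}\|L(cc^T)\|_F^2\le\E K_L(X,X')^2\le(1-\delta)^{-2}\|L(cc^T)\|_F^2.
\end{equation}

We first exhibit a feasible point. The forms $\Gamma$ and $\hat\Gamma$ have the same null space, so the coordinates of $G$ may be taken in the span of $\psi$. Let $L^*$ be the expectation over $f=\sigma^TG$, where $\sigma$ is uniform on $\{-1,1\}^m$. With $R=G(X)-e_Z$ we have $f(X)^2-1=2\sigma_Z\,\sigma^TR+(\sigma^TR)^2$. Hence
$$
L^*\big(\Gamma(f^2-1)\big)\le8\,\E|R|^2+6\,\E|R|^4\le14\varepsilon,
$$
and $L^*$ is feasible because $\delta\le1/2$. Its kernel is $G(x)^TG(x')$. As $G$ is a least squares projection, $\mathrm{diag}(w)-\E G(X)G(X)^T$ is positive semidefinite, and so
$$
\E K_{L^*}(X,X')^2=\|\E G(X)G(X)^T\|_F^2\le s.
$$

For a feasible $L$, put $t_j=L\big(\E_j(f^2-1)^2\big)$. The form $2\hat\Gamma-\Gamma$ is positive semidefinite, so
\begin{equation}\label{eq.tj}
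\sum_jw_jt_j\le42\varepsilon.
\end{equation}
Since $(\E f^2)^2\preceq2\Gamma(f^2-1)+2$, this bounds $L(|c|^4)$. The feasible set is thus compact, and a minimizer $L$ exists. Comparing it with $L^*$ through \eqref{eq.frob} gives
\begin{equation}\label{eq.norm}
\E\hat K(X,X')^2\le\Big({1+\delta\over1-\delta}\Big)^2s\le(1+16\delta)\,s.
\end{equation}

Next, $t_j=L\big(\Var_j(f^2)\big)+L\big((\E_jf^2-1)^2\big)$, and both terms are nonnegative. Also $L(P)^2\le L(P^2)$ whenever $\deg P\le2$. Applying \eqref{eq.lower} in degree $rd$ to the $j$th component, we get
$$
L(\Var_jf)\le6r^2d^2\sqrt{t_j},\qquad L(\E_jf^2)\ge1-\sqrt{t_j}.
$$
Thus $L\big((\E_jf)^2\big)\ge1-7r^2d^2\sqrt{t_j}$. By \eqref{eq.tj} and Jensen's inequality,
\begin{equation}\label{eq.cross}
\E\big[\hat K(X,X')\,1\{Z=Z'\}\big]=\sum_jw_j^2\,L\big((\E_jf)^2\big)\ge s-7r^2d^2w_*\sqrt{42\varepsilon}.
\end{equation}
Expand the square in \eqref{eq.risk} and use \eqref{eq.norm} and \eqref{eq.cross}. The result is at most $16\delta s+14\sqrt{42}\,r^2d^2w_*\sqrt\varepsilon$, and $14\sqrt{42}<91$.

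\section{Proof of Proposition~4.1}
For $q\in\cP_{2d}$ and $1\le i\le k$, apply \eqref{eq.hyper} to each component in degree $2rd$. With a constant $B$ that depends only on $rd$ and $k$,
\begin{equation}\label{eq.mixture}
\E q^{2i}\preceq B\sum_jw_j(\E_jq^2)^i\preceq B\alpha^{1-i}\sum_j(w_j\E_jq^2)^i\preceq B\alpha^{1-i}(\E q^2)^i .
\end{equation}

For the first part, let $q_1,\ldots,q_D$ be a $\Gamma$-orthonormal basis of $\cP_{2d}$ modulo the null space, so that $D\le(p+1)^{2d}$. Polynomials in the null space vanish on the sample almost surely. If $S$ is the empirical Gram matrix of the basis, then \eqref{eq.mixture} with $i=2$ gives
$$
\E\|S-I\|_F^2\le{1\over n}\sum_{a,b}\E q_a^2q_b^2\le{BD^2\over\alpha n}.
$$
The claim follows from Markov's inequality.

For the second part we use Theorem 1.2 of \citet{kothari2017}, in the following form. Fix $k\ge2$ and $B'$. Let $V$ have mean $\nu$ and covariance $\Omega$, and suppose that, in the variable $u$,
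$$
\E\big(u^T(V-\nu)\big)^{2i}\preceq(B'i\,u^T\Omega u)^i,\qquad1\le i\le k.
$$
Then for sufficiently small $\eta$, a polynomial-time algorithm, given an $\eta$-corrupted sample of polynomial size, returns $\hat\nu$ and $\hat\Omega$ such that with high probability, for all $u$,
$$
|u^T(\hat\nu-\nu)|\le O(\eta^{1-1/(2k)})\,(u^T\Omega u)^{1/2},\qquad|u^T(\hat\Omega-\Omega)u|\le O(\eta^{1-1/k})\,u^T\Omega u.
$$
The implied constants depend only on $k$ and $B'$.

Take $V$ to be the vector of nonconstant monomials of $X$ of degree at most $2d$. The hypothesis is \eqref{eq.mixture} with $q=u^T(V-\nu)$. For a general $q=u_0+u^TV$, set $\hat\Gamma(q)=(u_0+u^T\hat\nu)^2+u^T\hat\Omega u$. Since $\Gamma(q)=(u_0+u^T\nu)^2+u^T\Omega u$, the two bounds give $|\hat\Gamma(q)-\Gamma(q)|\le O(\eta^{1-1/k})\,\Gamma(q)$, as required.

\end{document}
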